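\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dphi}{\frac{d\varphi}{2\pi}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Limits of photon-number resolution with joint homodyne detection and photon counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emzir, Woolley and Petersen suggested that filtering homodyne and counting records together might resolve photon number. We determine how far this is possible for a single mode holding at most $N$ photons, when the counters register at most $k$ clicks in total. Passive optics, displacements, ideal detectors and arbitrary feedback are allowed. For large $N$ and $0\le k\le N-6\sqrt{N\log N}$, the least worst-case mean square error is $\sqrt{N-k}\,(N/(k+1))^{1/6}$, up to absolute constants. For $k\le N/2$, this order is attained by a beam splitter with one feedback step. If the photon number is Poissonian with mean $M$, the probability that such receivers find it exactly tends to zero as $(M-k)/\sqrt M\to\infty$. Squeezing changes the exponent. For finite adaptive circuits with arbitrary Gaussian unitaries and $k\le N$, the least error is $(N/(k+1))^{2/3}$, up to a factor polylogarithmic in $k$ and an additive constant.
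\end{abstract}

\section{Introduction}

A photon counter responds to individual quanta, but it saturates. A homodyne detector accepts bright signals, but it measures a quadrature rather than the photon number. Emzir, Woolley and Petersen \cite{ewp} derived a quantum filter for simultaneous diffusive and Poissonian measurements, and applied it to these two detectors behind a beam splitter. They simulated an empty cavity prepared in a number state, and mentioned number-resolved photon counting as a possible use of the joint filter. They did not ask how accurately the initial number can be recovered.

Several neighbouring questions have been studied. Conjugate homodyne detection estimates a photon number $n$ with variance $n+1$ \cite{qi}. The range of a click detector can be extended by multiplexing \cite{tiedau}, and further by feedback, as the simulations of Ref.~\cite{sullivan} show. Feedback on a local oscillator is a standard tool for measuring phase \cite{wiseman}. On the side of states, the least number variance of a squeezed state is of order $n^{2/3}$ \cite{kitagawa}. Each click adds at most one to the stellar rank \cite{stellar}, and limits on approximating number states and cubic phase states have been computed numerically for small ranks \cite{certification,provaznik}. We know of no earlier determination of the optimal error as a function of the photon number and the number of clicks.

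Here we find this function up to constants. Let $\mathcal E(N,k)$ be the least worst-case mean square error over the inputs $|0\rangle,\dots,|N\rangle$, among receivers that register at most $k$ clicks. The receivers may use passive optics, displacements, ideal homodyne detectors and counters, and continuous feedback. We will show that
\begin{equation}\label{eq:main}
\mathcal E(N,k)\asymp\sqrt{N-k}\,\Big(\frac{N}{k+1}\Big)^{1/6}
\end{equation}
for large $N$ and $0\le k\le N-6\sqrt{N\log N}$. Adaptive homodyne detection alone therefore reaches $N^{2/3}$, well below shot noise. Clicks then help slowly: $N/2$ of them still leave an error of order $\sqrt N$.

The exponent $1/6$ does not follow from the stellar rank alone. When arbitrary Gaussian unitaries are allowed in a finite circuit, we prove a lower bound of order $(N/(k+1))^{2/3}$, less a constant, and construct a receiver that attains this order up to logarithms. The additional obstacle for passive receivers is that every detector contributes non-negative information about the optical phase, and this information limits the number resolution.

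\section{Preliminary}

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ when $x\lesssim y\lesssim x$. The signal mode has annihilation operator $a$. Expectations for the number state $|n\rangle$ and the coherent state $|z\rangle$ are $\E_n$ and $\E_z$. With $\pi_M(n)=e^{-M}M^n/n!$, we set
\begin{equation}\label{eq:average}
\E^M Z:=\sum_n\pi_M(n)\E_nZ=\int_0^{2\pi}\E_{\sqrt M e^{i\varphi}}Z\,\dphi ,
\end{equation}
and write $\Prob^M$ for the corresponding joint law of $n$ and the record. The mean of a function over an arc $I$ is $\avg_I$. Finally,
\[
\Psi(x,k)=\sqrt{x-k}\,\Big(\frac{x}{k+1}\Big)^{1/6}\quad(x\ge k),\qquad \Psi(x,k)=0\quad(x<k).
\]

\subsection{Receivers with Diffusive and Poissonian Records}

An empty cavity, with parameters $(S,L,H)=(I,\sqrt\gamma\,a,0)$, releases its initial state into a known temporal mode. We rescale time so that the emission occupies a finite interval. Suppose that the initial state is $|z\rangle$ and that the output enters a passive network with coherent ancillas. Given the past record, every detector then sees a coherent field whose amplitude is affine in $z$. This leads to the following definition.

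\begin{definition}\label{def:passive}
A \emph{passive receiver} is a measurement of the mode whose outcome consists of finitely many diffusive records $Y_i$ and counting records $K_j$ on a finite time interval. Its settings are predictable complex processes $F_i,G_j,\beta_j$, square integrable along each record, with
\begin{equation}\label{eq:energy}
\sum_i\int|F_i|^2dt+\sum_j\int|G_j|^2dt\le1 .
\end{equation}
For the input $|z\rangle$, the drift of $Y_i$ is $2\Re(F_iz)$ and the intensity of $K_j$ is $\lambda_j=|G_jz+\beta_j|^2$. Precisely, relative to the law $\mu$ of independent Wiener and unit Poisson processes, the record has density
\begin{equation}\label{eq:girsanov}
p_z=\prod_i e^{\int2\Re(F_iz)dY_i-2\int(\Re F_iz)^2dt}\;\prod_j\Big(e^{\int(1-\lambda_j)dt}\prod_{t:\,\Delta K_j(t)=1}\lambda_j(t)\Big).
\end{equation}
The receiver has \emph{budget} $k$ if the total number $K$ of clicks is almost surely at most $k$ for every input.
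\end{definition}

Losses are covered by the inequality in Eq.~\eqref{eq:energy}, and dark counts by channels with $G_j=0$. A counter saturates by having $G_j$ and $\beta_j$ switched to zero. Thus an array of $k$ on--off detectors, each used once, has budget $k$.

\begin{definition}\label{def:active}
An \emph{active receiver} is a finite sequence of operations, each chosen measurably from the earlier outcomes. An operation appends vacuum modes, applies a Gaussian unitary, or destructively measures a mode. A measurement is either homodyne detection or a counter that reports the smaller of the photon number and a chosen saturation level. The receiver has budget $k$ if the reported counts sum to at most $k$.
\end{definition}

An estimator $\hat n$ is any real function of the record, so every estimate obtained from a quantum filter is included. For integers $N\ge1$ and $k\ge 0$, define
\[
\mathcal E(N,k)=\inf\,\max_{0\le n\le N}\E_n(\hat n-n)^2,
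\]
with the infimum over estimators and passive receivers of budget $k$. Define $\mathcal E_{\rm act}(N,k)$ in the same way for active receivers. For a given receiver and estimator, put $V_M=\E^M(\hat n-n)^2$.

In the lower bounds we assume equality in Eq.~\eqref{eq:energy}. This is arranged by appending one last diffusive record, which the estimator ignores.

\begin{lemma}\label{lem:f}
For a receiver of either kind with budget $k$, after refining the record if necessary,
\begin{equation}\label{eq:f}
p_z=e^{-|z|^2}|f(z)|^2,\qquad f(z)=e^{\alpha_1z-\alpha_2z^2/2}P(z),\qquad \deg P\le k,
\end{equation}
relative to a measure $\mu$ independent of $z$. Here $\alpha_1,\alpha_2$ and the polynomial $P$ depend on the record. On the circle $z=\sqrt Me^{i\varphi}$, put $g=e^{-M/2}f(z)$ and $h=zf'(z)/f(z)$. Then
\begin{equation}\label{eq:parseval}
V_M=\iint|g|^2|h-\hat n|^2\,\dphi\,d\mu .
\end{equation}
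For a passive receiver, $\alpha_2=\sum_i\int F_i^2dt$, the polynomial $P$ is a multiple of $\prod_{\rm clicks}(Gz+\beta)$, and
\begin{equation}\label{eq:fisher}
\E_z(\Im h)^2=\E_z\Big[\sum_i\int(\Im F_iz)^2dt+\sum_{\rm clicks}\Big(\Im\frac{Gz}{Gz+\beta}\Big)^2\Big].
\end{equation}
\end{lemma}

\begin{proof}
For a passive receiver, substitute $2(\Re Fz)^2=|Fz|^2+\Re(F^2z^2)$ into Eq.~\eqref{eq:girsanov}. This gives Eq.~\eqref{eq:f} with the stated $\alpha_2$ and $P$, and with
\[
\alpha_1=\sum_i\int F_i\,dY_i-\sum_j\int\bar\beta_jG_j\,dt .
\]
Put $dW_i=dY_i-2\Re(F_iz)dt$ and $q_j=G_jz/(G_jz+\beta_j)$, with $q_j=0$ when $\lambda_j=0$. Since $q_j\lambda_j=|G_jz|^2+\bar\beta_jG_jz$, we obtain
\[
h=|z|^2+\sum_i\int F_iz\,dW_i+\sum_j\int q_j\,(dK_j-\lambda_jdt).
\]
For the input $|z\rangle$ these integrals are orthogonal martingales, square integrable by Eq.~\eqref{eq:energy}. The It\^o isometry gives Eq.~\eqref{eq:fisher}.

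For an active receiver we use the usual stellar rank argument \cite{stellar}. The effect of a counter saturated at level $l\ge1$ is
\[
\sum_{n\ge l}|n\rangle\langle n|=\int_0^1\frac{(1-s)^{l-1}}{(l-1)!}\,a^{\dagger l}s^{a^\dagger a}a^l\,ds .
\]
It can be refined into multiples of the bras $\langle x|s^{a^\dagger a/2}a^l$, where $\langle x|$ is a quadrature eigenbra. A count $j<l$ has a bra proportional to $\langle0|a^j$. Measure all discarded or remaining modes by homodyne detection. Each outcome amplitude now consists of Gaussian bras and unitaries, with at most $k$ annihilation operators inserted. Moving these through the unitaries to the input turns them into affine functions of creation and annihilation operators. On exponential vectors, those act by differentiation and multiplication. This proves Eq.~\eqref{eq:f}.

In either case, write $f=\sum_nf_nz^n/\sqrt{n!}$. Comparing powers of $M$ in Eq.~\eqref{eq:average} shows that $\E_nZ=\int Z|f_n|^2d\mu$ for bounded, and hence for non-negative, functions $Z$ of the original record. The Fourier coefficients of $g$ are $\sqrt{\pi_M(n)}f_n$, and $-i\,dg/d\varphi=hg$. Parseval's identity gives Eq.~\eqref{eq:parseval}.
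\end{proof}

\section{Main Results}

\subsection{An Inequality on the Circle}

By Eq.~\eqref{eq:parseval}, a small error requires $h$ to be nearly constant where $|g|$ is large. We now bound the length of an arc on which this can happen. Fix a record with $f\not\equiv0$ and put $\zeta=e^{i\varphi}$. Then
\[
h=B\zeta-A\zeta^2+\sum_jq_j,\qquad q_j=\frac{\zeta}{\zeta-\omega_j},
\]
where $A=M\alpha_2$, $B=\sqrt M\alpha_1$, and the numbers $\sqrt M\omega_j$ are the at most $k$ zeros of $P$. Define
\[
J=\tfrac12\big(|A|-\Re A\zeta^2\big)+\sum_j(\Im q_j)^2 .
\]
For a passive receiver, $J$ is at most the bracket in Eq.~\eqref{eq:fisher}, because $|\alpha_2|\le\sum_i\int|F_i|^2dt$. Since $\hat n$ is real, it follows that
\begin{equation}\label{eq:J}
\iint|g|^2J\,\dphi\,d\mu\le V_M .
\end{equation}

\begin{lemma}\label{lem:arc}
Let $m$ be real, and let $I$ be a closed arc of length $\theta\le1$ with $\avg_I|h-m|^2\le\theta^{-2}$.
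\begin{enumerate}
\item[(a)] We have $m\lesssim(k+1)\theta^{-3}$.
\item[(b)] If also $\avg_IJ\le\theta^{-2}$, then $\Psi(m,k)\lesssim\theta^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis implies that no $\omega_j$ lies on $I$. Let $\partial=-i\,d/d\varphi$. From $\partial q_j=q_j-q_j^2$ we get
\[
(1-\partial)(h-m)=A\zeta^2+\sum_jq_j^2-m,\qquad
(1-\tfrac12\partial)(1-\partial)(h-m)=\sum_jq_j^3-m .
\]
Let $\langle\cdot\rangle$ denote integration against a fixed smooth compactly supported probability density, rescaled to fit inside $I$. Integration by parts gives $|\langle\partial^r(h-m)\rangle|\lesssim\theta^{-r-1}$ for $r=0,1,2$. Hence
\begin{equation}\label{eq:moments}
\Big\langle A\zeta^2+\sum_jq_j^2\Big\rangle=m+O(\theta^{-2}),\qquad
\Big\langle\sum_jq_j^3\Big\rangle=m+O(\theta^{-3}).
\end{equation}

(a) If $|\omega_j|\ne1$, the geometric series shows that all Fourier coefficients of $q_j$ have modulus at most one. The $l$th coefficient of $q_j^3=(1-\frac12\partial)(1-\partial)q_j$ is therefore $O(1+l^2)$. Smoothness gives $|\langle\zeta^l\rangle|\lesssim(1+\theta|l|)^{-4}$, and so $|\langle q_j^3\rangle|\lesssim\theta^{-3}$. By continuity this also holds when $\omega_j$ is on the circle outside $I$. The claim follows from Eq.~\eqref{eq:moments}.

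(b) Put $d_j=|\zeta-\omega_j|^2$. Direct calculation gives
\[
\frac{d}{d\varphi}\log d_j=-2\Im q_j,\qquad |q_j(1-q_j)|=\frac{|\omega_j|}{d_j},\qquad
(\Im q_j)^2=|q_j(1-q_j)|^2\sin^2(\varphi-\arg\omega_j).
\]
The bound on $J$ implies $\int_I|\Im q_j|\,d\varphi\le1$, so $d_j$ varies on $I$ by a factor of at most $e^2$. The first term of $J$ equals $|A|\sin^2(\varphi+\frac12\arg A)$. Every translate of $\sin^2$ has mean at least $c\theta^2$ on $I$. Consequently,
\[
Q:=|A|+\sum_j\big\langle|q_j(1-q_j)|^2\big\rangle\lesssim\theta^{-2}\avg_IJ\le\theta^{-4}.
\]

Every complex $q$ satisfies
\begin{equation}\label{eq:pointwise}
\Re(3q^2-2q^3)\le1+8|q(1-q)|^2,\qquad |q|^3\le8+\big(4|q(1-q)|^2\big)^{3/4}.
\end{equation}
The first inequality is immediate for $|q|\le\frac12$. For $|q|>\frac12$, use $3q^2-2q^3=1-(1-q)^2(1+2q)$ and $|1+2q|\le8|q|^2$. The second holds because $|1-q|\ge|q|/2$ when $|q|\ge2$.

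Take three times the first relation in Eq.~\eqref{eq:moments} and subtract twice the second. With the first inequality in Eq.~\eqref{eq:pointwise}, this gives
\begin{equation}\label{eq:near}
m-k\le8Q+C\theta^{-3}\lesssim\theta^{-4}.
\end{equation}
The second relation, the second inequality and H\"older's inequality give
\begin{equation}\label{eq:far}
m-8k\le k^{1/4}(4Q)^{3/4}+C\theta^{-3}\lesssim(k+1)^{1/4}\theta^{-3}.
\end{equation}
If $m\le16(k+1)$, the claim follows from Eq.~\eqref{eq:near}. Otherwise Eq.~\eqref{eq:far} gives $\Psi(m,k)\le m^{2/3}(k+1)^{-1/6}\lesssim\theta^{-2}$.
\end{proof}

\begin{lemma}\label{lem:circle}
For every real $m$,
\begin{align}
\int|g|^2|h-m|^2d\varphi&\ge\Big[c\Big(\frac{m_+}{k+1}\Big)^{2/3}-C\Big]\int|g|^2d\varphi,\label{eq:circleA}\\
\int|g|^2\big(|h-m|^2+J\big)d\varphi&\ge\big[c\,\Psi(m,k)-C\big]\int|g|^2d\varphi.\label{eq:circleP}
\end{align}
\end{lemma}

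\begin{proof}
In either inequality, let $U$ be the factor multiplying $|g|^2$ on the left, and $R$ the quantity multiplying $c$ on the right. We may assume that $R$ exceeds a large constant. Divide the circle into equal arcs of length $\theta\le1$, with $\theta^{-2}$ between two sufficiently small fixed multiples of $R$. By Lemma~\ref{lem:arc}, every such arc $I$ has $\avg_IU>\theta^{-2}$.

Let $g_I=\max_I|g|$. If $|g|\ge g_I/2$ throughout $I$, then $\int_I|g|^2U\ge g_I^2/(4\theta)$. Otherwise $|g|$ varies by at least $g_I/2$ on $I$. Since $(d|g|/d\varphi)^2=|g|^2(\Im h)^2\le|g|^2U$ almost everywhere, the Cauchy--Schwarz inequality gives the same bound. In both cases $\int_I|g|^2U\ge(4\theta^2)^{-1}\int_I|g|^2$. Summing over the arcs completes the proof.
\end{proof}

\subsection{Lower Bounds on the Mean Square Error}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every passive receiver of budget $k$, every estimator and every $M>k$, we have $V_M\ge c\,\Psi(M,k)-C$.
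\item[(b)] There is an absolute $N_0$ such that $\mathcal E(N,k)\ge c\,\Psi(N,k)$ whenever $N\ge N_0$ and $0\le k\le N-6\sqrt{N\log N}$.
\item[(c)] For all $0\le k\le N$, we have $\mathcal E_{\rm act}(N,k)\ge c\,(N/(k+1))^{2/3}-C$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Eq.~\eqref{eq:circleP} to each record, with $m=\hat n$. By Eqs.~\eqref{eq:parseval} and \eqref{eq:J},
\[
2V_M\ge c\,\E^M\Psi(\hat n,k)-C .
\]
Put $\Delta=M-k$. We may assume $\Delta\ge4$, since $\Psi(M,k)$ is bounded otherwise. If $\Prob^M(\hat n\ge k+\Delta/2)\ge\frac14$, the claim follows from $\Psi(k+\Delta/2,k)\ge\frac12\Psi(M,k)$. In the other case, recall that the Poisson median is at least $M-1$. Then $n-\hat n\ge\Delta/4$ with probability at least $\frac14$, and $V_M\ge\Delta^2/64$. This suffices, because $M/(k+1)\le\Delta$ gives $\Psi(M,k)\le\Delta^{2/3}$.

(b) Clipping $\hat n$ to $[0,N]$ does not increase its error for $n\le N$. After clipping,
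\begin{equation}\label{eq:tail}
V_M\le\max_{n\le N}\E_n(\hat n-n)^2+\E^M[n^2;\,n>N].
\end{equation}
Take $M=(N+k)/2$. The Poisson tail bound gives $\Prob^M(n>N)\le e^{-(N-M)^2/(2N)}\le N^{-9/2}$. By Cauchy--Schwarz, the last term of Eq.~\eqref{eq:tail} is bounded. Part (a) now gives $\mathcal E(N,k)\ge c\,\Psi(N,k)-C$. The constant is absorbed for large $N$, since $\Psi(N,k)\ge\sqrt{N-k}$.

(c) Take $M=N/2$; we may assume $M\ge4$. Equations~\eqref{eq:parseval} and \eqref{eq:circleA} give $V_M\ge c\,\E^M(\hat n_+/(k+1))^{2/3}-C$. As in (a), either $\Prob^M(\hat n\ge M/2)\ge\frac14$ or $V_M\ge M^2/64$. Both cases give the claim through Eq.~\eqref{eq:tail}, whose last term is again bounded.
\end{proof}

\subsection{Exact Number Resolution}

A large mean square error could be caused by rare failures of an otherwise exact estimator. The next theorem excludes this when the budget falls short of the mean by many standard deviations.

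\begin{theorem}\label{thm:exact}
Let $M>k$ and $D=(M-k)^2/M\ge2$. For every passive receiver of budget $k$ and every estimator,
\[
\Prob^M(\hat n=n)\lesssim\Big(\frac{\log D}{D}\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}
Let $\gamma$ run over the processes $F_i$ and $\gamma_j=\bar\beta_jG_j/(\sqrt M|G_j|+|\beta_j|)$, with $0/0=0$, and put $\Gamma=\sum_\gamma\int|\gamma|^2dt$. For $|z|^2=M$,
\[
\sqrt M|G_j|\le\sqrt{\lambda_j}+\min\big(|\beta_j|,\sqrt M|G_j|\big)\le\sqrt{\lambda_j}+2\sqrt M|\gamma_j| .
\]
Minkowski's inequality and equality in Eq.~\eqref{eq:energy} give $\sqrt M\le\sqrt\Lambda+2\sqrt{M\Gamma}$, where $\Lambda=\sum_j\int\lambda_jdt$. Now $\E_z(K-\Lambda)^2=\E_zK\le M$, so $\Lambda\le(M+k)/2$ except with probability $4/D$. That inequality implies $M\Gamma\ge D/64$. Call a record \emph{good} if $M\Gamma\ge D/64$. The remaining records have probability at most $4/D$.

For $z=\sqrt Me^{i\varphi}$ and $z'=\sqrt Me^{i\varphi'}$, consider the Hellinger process \cite[Ch.~IV]{js} at the final time,
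\[
H(\varphi,\varphi')=\frac12\sum_i\int\big(\Re F_i(z-z')\big)^2dt+\frac12\sum_j\int\Big(\sqrt{\lambda_j}-\sqrt{\lambda_j'}\Big)^2dt .
\]
The quantity $\sqrt{p_zp_{z'}}\,e^H$ has the form of Eq.~\eqref{eq:girsanov}, with averaged drifts and intensities $(\lambda_j\lambda_j')^{1/2}$. It is the final value of a non-negative local martingale starting at one, so
\begin{equation}\label{eq:hellinger}
\int|g(\varphi)g(\varphi')|\,e^{H}d\mu\le1 .
\end{equation}
Also $|\sqrt{\lambda_j}-(\lambda'_j)^{1/2}|\ge|\Re\gamma_j(z-z')|$. The real quadratic form $u\mapsto\sum_\gamma\int(\Re\gamma u)^2dt$ has trace $\Gamma$, and hence an eigenvalue of at least $\Gamma/2$. Thus, for some $\varphi_0$ depending on the record,
\[
H\ge\tfrac14M\Gamma\big(\cos(\varphi-\varphi_0)-\cos(\varphi'-\varphi_0)\big)^2 .
\]
For a good record and either angle fixed, the set on which $H\le t$ therefore has length $O((t/D)^{1/4})$.

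Every squared Fourier coefficient of $g$ is at most $(2\pi)^{-2}\iint|g(\varphi)g(\varphi')|\,d\varphi\,d\varphi'$. Integrate this over the good records. On $\{H\le t\}$ use $2|g(\varphi)g(\varphi')|\le|g(\varphi)|^2+|g(\varphi')|^2$, and on $\{H>t\}$ use Eq.~\eqref{eq:hellinger}. We obtain
\[
\Prob^M(\hat n=n)\le4/D+C(t/D)^{1/4}+e^{-t}.
\]
Taking $t=\log D$ proves the theorem.
\end{proof}

A bare counter succeeds with probability tending to one when $(k-M)/\sqrt M\to\infty$. For exact resolution of Poissonian light, homodyne detection and feedback therefore save at most $O(\sqrt M)$ clicks in a passive receiver.

\section{Receivers Attaining the Bounds}

We first analyse each receiver with unsaturated counters. The following lemma bounds the cost of saturation.

\begin{lemma}\label{lem:sat}
Suppose that for each input $|z\rangle$ a count $K$ is conditionally Poissonian with mean $|\sqrt\eta\,z+\xi|^2$, where $\xi$ is a centred circular Gaussian variable with $\E|\xi|^2=\nu$. If $0<s\le1$ and $\nu s\le\frac12$, then
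\[
\E_n(K-l)_+^2\le8s^{-2}\exp(2s\eta n-sl/2).
\]
\end{lemma}

\begin{proof}
A Gaussian integral gives $\E_z(1+s)^K=(1-\nu s)^{-1}\exp\big(s\eta|z|^2/(1-\nu s)\big)$. By Eq.~\eqref{eq:average},
\[
\E_n(1+s)^K=\frac1{1-\nu s}\Big(1+\frac{s\eta}{1-\nu s}\Big)^n\le2e^{2s\eta n}.
\]
Now use $(K-l)_+^2\le4s^{-2}e^{s(K-l)/2}$ and $e^{s/2}\le1+s$.
\end{proof}

\subsection{Joint Homodyne Detection and Photon Counting}

Fix positive fractions with $\tau+\sigma+\varepsilon=1$. Measure the leading fraction $\tau$ of the pulse by homodyne detection, half in each of two conjugate quadratures. For the input $|z\rangle$, the rescaled outcome is $w=z+\xi$, where $\xi$ is centred circular Gaussian with $\E|\xi|^2=1/\tau$.

Send the rest of the pulse to the beam splitter of Ref.~\cite{ewp}, with reflectivity $r^2=\varepsilon/(1-\tau)$. Homodyne the transmitted field at the phase $\arg w$. Displace the reflected field by $-\sqrt\varepsilon(1-\varepsilon)w$ and count its photons. Given $w$, the two outcomes are independent, with laws
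\[
X\sim\mathcal N\big(2\sqrt\sigma\,\Re(\bar wz)/|w|,\,1\big),\qquad K\sim\mathrm{Poisson}\big(\varepsilon|z-(1-\varepsilon)w|^2\big).
\]
We use the estimator
\begin{equation}\label{eq:estimator}
\hat n=\sqrt\sigma\,|w|X+\frac K\varepsilon+\big(2\tau-(1-\varepsilon)^2\big)|w|^2-2 .
\end{equation}

\begin{theorem}\label{thm:passive}
With an unsaturated counter, this receiver satisfies, for every $n$,
\begin{equation}\label{eq:variance}
\E_n\hat n=n,\qquad \Var_n\hat n=\tau n+\frac{1-\varepsilon}{\varepsilon\tau}+3,\qquad \E_nK=\varepsilon^3n+\frac{\varepsilon(1-\varepsilon)^2}{\tau}.
\end{equation}
Moreover, $\mathcal E(N,k)\lesssim\Psi(N,k)$ for all $0\le k\le N$.
\end{theorem}

\begin{proof}
Substituting $w=z+\xi$ gives
\begin{align*}
\E_z[\hat n\mid w]&=|z|^2+2\tau\Re(\bar z\xi)+2\tau|\xi|^2-2,\\
\Var_z[\hat n\mid w]&=\sigma|z+\xi|^2+\varepsilon^{-1}|\varepsilon z-(1-\varepsilon)\xi|^2 .
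\end{align*}
The first expression has mean $|z|^2$ and variance $2\tau|z|^2+4$. The second has mean $(1-\tau)|z|^2+(1-\varepsilon)/(\varepsilon\tau)-1$. Hence
\[
\E_z\hat n^2=|z|^4+(1+\tau)|z|^2+\frac{1-\varepsilon}{\varepsilon\tau}+3 .
\]
Also $\E_zK=\varepsilon^3|z|^2+\varepsilon(1-\varepsilon)^2/\tau$. By Eq.~\eqref{eq:average}, passing to $|n\rangle$ replaces $|z|^2$ by $n$ and $|z|^4$ by $n(n-1)$. This proves Eq.~\eqref{eq:variance}.

Suppose that $k\le N/2$. Put
\[
\kappa=k+1,\qquad \varepsilon=\Big(\frac{\kappa}{8N}\Big)^{1/3},\qquad \tau=\frac1{4\sqrt{\varepsilon N}} .
\]
Then $\varepsilon\le\frac12$ and $\tau<\frac12$. For $n\le N$, the variance is $O(\sqrt{N/\varepsilon})=O(N^{2/3}\kappa^{-1/6})$. Let the counter saturate at $k$, so that $\min(K,k)$ replaces $K$ in Eq.~\eqref{eq:estimator}. Lemma~\ref{lem:sat} applies with $\eta n\le\kappa/8$, $\nu\le\sqrt{2\kappa}$ and $s=1/(3\sqrt\kappa)$. It gives $\E_n(K-k)_+^2\lesssim\kappa e^{-\sqrt\kappa/12}\lesssim1$. The total mean square error is thus
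\[
O\big(N^{2/3}\kappa^{-1/6}+\varepsilon^{-2}\big)=O\big(\Psi(N,k)\big).
\]

If $N/2<k<N$, first count directly until $j=2k-N$ clicks have occurred. If the pulse ends earlier, $n$ is known exactly. Otherwise the cavity is left in $|n-j\rangle$, with $n-j\le2(N-k)$, and $N-k$ clicks remain. The previous receiver then has error $O(\sqrt{N-k})$, as required. For $k=N$, direct counting has no error.
\end{proof}

Theorems~\ref{thm:lower}(b) and \ref{thm:passive} together prove Eq.~\eqref{eq:main}.

\subsection{A Receiver with Squeezing}

Squeezing makes phase-conjugate output ports available, and their counts can enter the estimator with the opposite sign. We use this to cancel error terms to high order. The ports are indexed by the roots of a polynomial, and their commutators are read from a B\'ezoutian.

\begin{theorem}\label{thm:active}
For all $0\le k\le N$,
\[
\mathcal E_{\rm act}(N,k)\lesssim\Big(\frac N{k+1}\Big)^{2/3}\log^9(k+2).
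\]
\end{theorem}

\begin{proof}
\emph{Parameters.} For $d\ge1$, put $\kappa_d=(2d^2)^{2d+3}/(d!)^2$ and $l_d=\lceil64\kappa_d\log\kappa_d\rceil$. If $k<2l_1$, use the budget-zero receiver of Theorem~\ref{thm:passive}, which is also an active receiver. Otherwise take the largest $d$ with $2dl_d\le k$, and write $\kappa=\kappa_d$. Since $4\le\kappa_{d+1}/\kappa_d\lesssim d^2$, we have
\[
d\lesssim\log k,\qquad k/\log^4k\lesssim\kappa\le N/8 .
\]
Set $\delta=1/(2d^2)$ and $R=\delta^{-1}(N/\kappa)^{1/3}$, so that $R\delta\ge2$ and $R\ge4$. Define
\[
p(y)=(y+1/R)^3\prod_{j=1}^d(y^2-j^2\delta^2)=\sum_rp_ry^r .
\]
Then $|p_0|=1/N$. Since $\sum_jj^2\delta^2\le\frac14$, we also have $\sum_r|p_r|\le3$, and $|p(y)|\ge\frac14$ for $|y|=1$.

\emph{Ports.} Let $\mathbf T$ be the real symmetric matrix with entries $T_{rs}=-\operatorname{sgn}(p_0)\,p_{r+s+2}$, for $0\le r,s\le2d+1$. Its norm is at most $3$. Take two vectors $\mathbf u,\mathbf v$, each consisting of the annihilation operators of $2d+2$ vacuum modes, and put
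\[
\mathbf x=(3\mathbf I+\mathbf T)^{1/2}\mathbf v+\sqrt3\,\mathbf u^*,
\]
where $*$ is the entrywise adjoint. Then $[x_r,x_s]=0$ and $[x_r,x_s^\dagger]=T_{rs}$. Define the operator polynomials
\[
x(y)=\sum_rx_ry^r,\qquad b(y)=a+\sqrt N\,y\,x(y),
\]
and obtain $x^\dagger(y)$ and $b^\dagger(y)$ by taking adjoints of their coefficients. We have $[b(y),b(y')]=0$ and
\begin{equation}\label{eq:bezout}
[b(y),b^\dagger(y')]=1-\frac{yy'}{p_0}\sum_{r,s}p_{r+s+2}\,y^ry'^s=\frac{y\,p(y')-y'p(y)}{p_0\,(y-y')}.
\end{equation}

Consider the simple roots $y_j=j\delta$, $0<|j|\le d$. By Eq.~\eqref{eq:bezout}, the operators $b_j=b(y_j)$ belong to distinct modes, and $[b_j,b_j^\dagger]=1/\rho_j$, where
\[
\rho_j=-\frac{p_0}{y_jp'(y_j)},\qquad
|\rho_j|=\frac{(d!)^2}{(d+j)!\,(d-j)!}\,|1+jR\delta|^{-3}\le\frac{8\kappa}{N}.
\]
Thus $|\rho_j|^{1/2}b_j$ is an annihilation or a creation operator, according to the sign of $\rho_j$. If $K_j$ is the photon number of that mode, $\rho_jb_j^\dagger b_j$ equals $K_j$ or $-K_j-1$, respectively.

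At the triple root $y_*=-1/R$, put $w=b(y_*)$ and $b_*=b'(y_*)$. Both commute with every $b_j^\dagger$, by Eq.~\eqref{eq:bezout}. The expansion of that equation at $(y_*+t,y_*+t')$ begins with a nonzero multiple of $t^2+tt'+t'^2$. Therefore
\[
[w,w^\dagger]=[b_*,w^\dagger]=0,\qquad [b_*,b_*^\dagger]\ne0 .
\]
So $b_*$ defines one more mode. The real and imaginary parts of $w$ are linearly independent quadratures that commute with each other and with all these modes. Completing to a symplectic basis, we obtain a Gaussian unitary that sends the modes and the two quadratures to separate ports.

\emph{Estimator.} Let $\hat n$ be the sum of the residues, at the roots of $p$, of
\[
\Phi(y)=-\frac{p_0(1+Ry)}{y\,p(y)}\,b^\dagger(y)b(y).
\]
The residue at $y_j$ is $(1+Ry_j)\rho_jb_j^\dagger b_j$, which is measured by a counter. The pole at $y_*$ is double, so its residue is a real combination of $w^\dagger w$ and $w^\dagger b_*+b_*^\dagger w$. It is measured by obtaining $w$ from two homodyne detectors, and then measuring the quadrature of $b_*$ selected by the result. Hence $\hat n$ is an observable measured by an active receiver, so far with unsaturated counters.

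The residue of $\Phi$ at zero is $-a^\dagger a$, and all its poles lie inside the unit circle. Therefore $\hat n-a^\dagger a=\oint_{|y|=1}\Phi\,dy/(2\pi i)$. Expand $b^\dagger(y)b(y)$, and evaluate the terms containing $a$ or $a^\dagger$ by moving the contour to infinity. Since $p$ is monic of degree $2d+3$,
\[
\hat n-a^\dagger a=-p_0\sqrt NR\,\big(a^\dagger x_{2d+1}+x_{2d+1}^\dagger a\big)-p_0N\oint_{|y|=1}\frac{y(1+Ry)}{p(y)}\,x^\dagger(y)x(y)\,\frac{dy}{2\pi i}.
\]
Apply this to $|n\rangle$ with vacuum ancillas, where $n\le N$. The first term has norm $O(R)$, because $|p_0|=1/N$. For $|y|=1$, the coefficient vector of $x(y)$ in the operators $v_r,u_r^\dagger$ has length $O(\sqrt d)$, and likewise for $x^\dagger(y)$. The second term therefore has norm $O(dR)$. Thus $\E_n(\hat n-n)^2\lesssim d^2R^2$.

\emph{Saturation.} For the input $|z\rangle$, port $j$ is Gaussian with mean amplitude $|\rho_j|^{1/2}z$ or its conjugate. It is a displaced thermal state, because $b_j^2$ has zero vacuum expectation. As $|y_j|\le\frac12$, its thermal occupation is at most
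\[
3|\rho_j|Ny_j^2\sum_ry_j^{2r}\le|\rho_j|N\le8\kappa .
\]
Lemma~\ref{lem:sat}, with $\eta=|\rho_j|$ and $s=1/(16\kappa)$, gives $\E_n(K_j-l_d)_+^2\lesssim1$. Saturate each of the $2d$ counters at $l_d$, so that the budget is at most $k$. Each count has a coefficient of modulus at most $R$ in $\hat n$, so the root mean square error increases by $O(dR)$. Finally,
\[
d^2R^2=4d^6(N/\kappa)^{2/3}\lesssim(N/k)^{2/3}\log^9k. \qedhere
\]
\end{proof}

\subsection{Comparison with Earlier Results}

The beam splitter receiver of Ref.~\cite{ewp} has fixed settings. Equations~\eqref{eq:parseval} and \eqref{eq:fisher} do not use the budget. For any passive receiver with deterministic settings, they give
\[
V_M\ge\frac M2\sum_i\int|F_i|^2dt\ge\frac{M-\E^MK}{2}.
\]
Here we have used equality in Eq.~\eqref{eq:energy} and $\E^MK\ge M\sum_j\int|G_j|^2dt$. If such a receiver registers at most $M/2$ clicks on average, no filter brings its error below $M/4$. Feedback is thus necessary for a passive receiver to improve on the order of shot noise in this regime.

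The gain from feedback can be large. Take $n=10^6$, $\varepsilon=0.1$ and $\tau=0.003$ in Eq.~\eqref{eq:variance}. The variance is $6003$, with $1027$ clicks on average. The conjugate homodyne estimator of Ref.~\cite{qi} has variance $10^6+1$.

For $k=0$, the lower bound $N^{2/3}$ is essentially the known limit on the number variance of squeezed states \cite{kitagawa}. Theorem~\ref{thm:lower}(c) extends that exponent to every click budget, whereas the related thresholds of Refs.~\cite{certification,provaznik} were computed for small ranks. Our receivers draw on two established ideas. Displaced photon counting supplies a cubic nonlinearity \cite{gkp}, and adaptive homodyne detection with a non-Gaussian ancilla measures a nonlinear quadrature \cite{miyata}. Here the ancillas start in the vacuum, there is no postselection, and every click is charged to the budget.

\section{Conclusions}

For a single mode, we have determined the order of the least photon-number error attainable with passive optics, homodyne detection, feedback and $k$ clicks, for large $N$ and $k\le N-6\sqrt{N\log N}$. Joint detection can improve greatly on shot noise. With passive optics, however, exact resolution of Poissonian light still needs almost one click per photon. Squeezing improves the dependence on $k\le N/2$ from $(k+1)^{-1/6}$ to $(k+1)^{-2/3}$, up to logarithms, and a bounded error still needs a budget proportional to $N$.

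The upper bounds assume lossless components and detectors of unit efficiency. We have not proved a matching worst-case passive lower bound for $N-k<6\sqrt{N\log N}$, although Theorem~\ref{thm:lower}(a) holds for all $M>k$. The optimal constants, and the need for the logarithm in Theorem~\ref{thm:active}, also remain open.

\end{document}
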